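# Sharp sample complexity for individualized surgery scheduling with quantile regression forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Surgery start times can be individualized by predicting the distribution of each case duration with a quantile regression forest (QRF) and passing the predictions to a sample average approximation (SAA). Dean et al. proved that this procedure is consistent for bounded durations. We determine how much data it needs.

Consider $n$ cases with independent durations of finite mean. Call a schedule $\epsilon$-optimal if its regret is at most $\epsilon$ times the sum of the optimal cost and the day's expected spare time. On a fully booked day, this is a $(1+\epsilon)$-approximation. Suppose that the $p$ features are uniform on a cube and that the conditional distribution function is $L$-Lipschitz in them. For small $\epsilon$, we show that the minimax number of training records has exact order $n^2\epsilon^{-2}(1+Ln^2/\epsilon)^p$, with constants depending only on $p$ and the overtime rate. An honest QRF with leaves of suitable width attains this order.

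For the SAA step, $O(n\epsilon^{-2}\log^3 n)$ scenarios suffice, and order $n\epsilon^{-2}$ is necessary. The same analysis applies to classical appointment scheduling with convex costs, bounded cost ratios and arbitrarily dependent durations. There it lowers the known sample size from order $n^6/\epsilon^2$ to order $n/\epsilon^2$, up to logarithms.

**Keywords** Surgery scheduling · Individualized learning · Stochastic optimization · Quantile regression forests · Sample complexity

## 1 Introduction

Patient records allow a hospital to give every surgical case its own duration distribution. This has a statistical price, because only the records of similar patients are informative about a given case. Prediction errors also travel through the day, since one overrun can delay every later patient. A planner therefore needs to know how many records an individualized schedule requires, and how that number grows with the length of the list.

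Dean et al. [5] combined the quantile regression forest (QRF) of [13] with the scheduling model of [6]. They train a forest on $N$ records, draw $K$ scenarios from its predictions, and solve a sample average approximation (SAA). Their Theorem 1 states that the expected cost of the resulting schedule converges in probability to the optimum as $N,K\to\infty$. It assumes bounded durations and the consistency conditions of [13], and it gives no rate.

General results on optimization with features include asymptotic optimality of weighted and forest-based decisions [2, 11]. Recently, [9] bounded the regret of optimizing over generated scenarios by a learning error plus a term of order $K^{-1/2}$. That bound is additive and assumes uniformly bounded costs. For the newsvendor problem, [3] analyzes worst-case regret under a smoothness condition like ours. Within scheduling, features are used in [15], and finite-data guarantees for Wasserstein robust schedules appear in [10]. Additive bounds for a related recursion in inventory control are given in [19].

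The closest finite-sample work is that of Begen, Levi and Queyranne [1], who brought the distribution-free multiplicative guarantees of [12] to appointment scheduling without features. For fixed cost rates and confidence, their $(1+\epsilon)$-approximation uses on the order of $n^6\epsilon^{-2}\log n$ sampled days. We know of no later improvement in $n$, and of no matching bounds for the individualized problem.

We prove a finite-sample version of the theorem of [5] that holds for any distributional predictor and requires only finite means. For forests, it yields explicit requirements on leaf size, leaf width and the number of scenarios. Under the Lipschitz and uniform-feature conditions of [5], we then show that a suitably grown honest forest uses the optimal number of records, up to a factor independent of $n$, $\epsilon$ and $L$. The number of scenarios is optimal up to a factor $\log^3 n$. Finally, we reduce the sample size of [1] to nearly linear in $n$.

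Two ideas in the proofs come from earlier work. Comparing an estimated distribution with a stochastically ordered perturbation of the true one is due to [7, 8]. We use a different confidence band and a fourth-moment estimate in place of their information-theoretic bounds, which avoids logarithmic losses in our setting. Handling data-dependent leaves by a union bound over boxes follows [18].

Section 2 describes the model and Section 3 the estimators. Section 4 states the guarantees, and Section 5 concludes. Appendix A contains the proofs.

## 2 The scheduling model

A room serves $n\ge2$ cases in a fixed order. Their durations are $Z=(z_1,\dots,z_n)\in\mathbb R_+^n$. Given a closing time $T>0$, the planner chooses time allowances $X=(x_1,\dots,x_n)$ in

$$\mathcal X=\Big\{X\ge0:\ \sum_i x_i\le T\Big\}.$$

Waiting times and idle times satisfy $w_1=0$ and

$$w_{i+1}=(w_i+z_i-x_i)^+,\qquad s_{i+1}=(x_i-z_i-w_i)^+,\qquad i=1,\dots,n. \tag{1}$$

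Thus $w_{n+1}$ is the overtime. With overtime rate $\phi>0$, the cost is

$$f(X,Z)=\sum_{i=2}^n w_i+\phi\, w_{n+1}.$$

Unrolling Eq. 1 gives

$$w_i=\max_{1\le j\le i}\ \sum_{k=j}^{i-1}(z_k-x_k), \tag{2}$$

so $f$ is convex in $X$.

Patient $i$ has a feature vector $\xi_i$. As in [5], the durations are independent given the features, with distribution functions $F_i=F(\cdot\mid\xi_i)$. Write $P=\prod_iF_i$, and assume that $\mu=\sum_iE_Pz_i$ is finite. Let

$$H(X)=E_Pf(X,Z),\qquad H^*=\min_{X\in\mathcal X}H(X),\qquad R=H^*+(T-\mu)^+.$$

A schedule is **$\epsilon$-optimal** if $H(X)-H^*\le\epsilon R$. The day is **fully booked** if $T\le\mu$. In that case, $\epsilon$-optimality means $H(X)\le(1+\epsilon)H^*$.

The spare time $(T-\mu)^+$ cannot be dropped from $R$. Take $n=2$ and $T=3$. Let one case last exactly one unit, and let the other last two units with probability $q$ and one unit otherwise. The optimal cost is zero whichever case is the uncertain one, but no schedule has zero cost in both situations. For small $q$, a given amount of data cannot distinguish them.

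Throughout, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $\phi$ unless stated otherwise.

## 3 Conditional distributions and forests

The training records $(\Xi_t,Y_t)$, $t=1,\dots,N$, are i.i.d., with $\Xi_t\in[0,1]^p$ and $Y_t\mid\Xi_t\sim F(\cdot\mid\Xi_t)$. Some of our results use the following conditions, both of which are assumed in [5].

**Condition 1** For some $L\ge0$ and all $\xi,\xi'$, we have $\sup_z|F(z\mid\xi)-F(z\mid\xi')|\le L\|\xi-\xi'\|_1$.

**Condition 2** The features $\Xi_t$ are uniform on $[0,1]^p$.

A QRF with $B$ trees outputs

$$\hat F(z\mid\xi)=\frac1B\sum_{\ell=1}^B\frac1{|I_\ell(\xi)|}\sum_{t\in I_\ell(\xi)}\mathbf 1\{Y_t\le z\}, \tag{3}$$

where $I_\ell(\xi)$ indexes the records averaged in the leaf of tree $\ell$ that contains $\xi$. An empty leaf may return any distribution. We consider two kinds of forest.

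* In an **adaptive** forest, $I_\ell(\xi)$ consists of all records in an axis-parallel box. The box may depend on the data in any way. This includes the QRF of [13].
* In an **honest** forest [17], for each $\ell$ and $\xi$, the variables $Y_t$ with $t\in I_\ell(\xi)$ are independent with laws $F(\cdot\mid\Xi_t)$, conditionally on $I_\ell(\xi)$ and all training features. This holds when one part of the data grows a tree and another part fills its leaves.

Let $\mathcal E(k,h)$ be the event that, for every $\ell$ and $i$, the set $I_\ell(\xi_i)$ has at least $k$ elements, all satisfying $\|\Xi_t-\xi_i\|_1\le h$.

We measure prediction error by a Kolmogorov distance that gives extra weight to the tails:

$$d(G,F)=\sup_z\frac{|G(z)-F(z)|}{\psi(F(z))},\qquad \psi(u)=n^{-3/4}\big(n^{-2}+\min\{u,1-u\}\big)^{5/8}. \tag{4}$$

Note that $\psi\ge\psi(0)=\psi(1)=n^{-2}$. The scale $n^{-2}$ arises because each of $n$ cases can overrun and delay up to $n$ others. An overrun probability of that size can already change the optimal schedule.

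**Lemma 1** *Let $G$ be the empirical distribution function of $m$ independent variables. Suppose that each has a distribution function within $\delta\le n^{-2}$ of $F$ in the supremum norm. Then, for every $u\ge1$, with probability at least $1-e^{-u}$,*

$$d(G,F)\le n^2\delta+C\Big(\sqrt{n^2u/m}+n^2u/m\Big).$$

The proof is in Appendix A.1.

## 4 Finite-sample guarantees for individualized optimization

### 4.1 Sample average approximation with estimated distributions

Given distribution functions $\hat F_1,\dots,\hat F_n$ on $\mathbb R_+$, draw $K$ independent scenarios from $\hat P=\prod_i\hat F_i$. An **SAA solution** $\tilde X$ minimizes over $\mathcal X$ the average $\tilde H(X)$ of $f(X,Z)$ across these scenarios. This is the linear program solved in [5]. Put

$$\Delta=\Big(\frac1n\sum_{i=1}^n d(\hat F_i,F_i)^4\Big)^{1/4},\qquad \tau_\eta=\log^3(2n)+\log(1/\eta).$$

**Theorem 1** *Let the durations be independent with finite means. There is a constant $C$ with the following property. Fix any $\hat F_1,\dots,\hat F_n$ and $\eta\in(0,1)$, and suppose that*

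$$\varepsilon:=C\Big(\Delta+\sqrt{n\tau_\eta/K}\Big)<1.$$

*Then, with probability at least $1-\eta$ over the scenarios, every SAA solution satisfies*

$$H(\tilde X)-H^*\le\varepsilon R.$$

The proof is in Appendix A.2. Its starting point is that the difference between the costs of two good schedules is a difference of two bounded increasing functions of $Z$ with small means. This remains true when the costs themselves are unbounded.

Since $\Delta\le n^2\max_i\|\hat F_i-F_i\|_\infty$, conditioning on the training data gives the following consequence.

**Corollary 1** *Fix $n$, $T$ and the patients. If $\|\hat F_i-F_i\|_\infty\to0$ in probability for each $i$ as $N\to\infty$, then $H(\tilde X)\to H^*$ in probability as $N,K\to\infty$.*

The hypothesis is the property that [5] imports from [13]. Corollary 1 thus recovers Theorem 1 of [5] with finite means in place of bounded durations.

### 4.2 Guarantees for forests

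**Theorem 2** *In the setting of Theorem 1, assume Condition 1 and let $\hat F_i=\hat F(\cdot\mid\xi_i)$ be given by Eq. 3. Set $\Gamma=0$ for an honest forest and $\Gamma=p\log N$ for an adaptive forest. There is a constant $C$ with the following property. If $\epsilon,\eta\in(0,1)$ and*

$$Lh\le\frac{\epsilon}{Cn^2},\qquad k\ge \frac{Cn^2\big(\Gamma+\log(2/\eta)\big)}{\epsilon^2},\qquad K\ge\frac{Cn\,\tau_\eta}{\epsilon^2}, \tag{5}$$

*then every SAA solution is $\epsilon$-optimal with probability at least $1-\eta-\Pr(\mathcal E(k,h)^c)$.*

The proof is in Appendix A.3. The number of trees is arbitrary, and different patients may share training records. The tail weights in Eq. 4 matter here. Bounding $\Delta$ through the ordinary Kolmogorov distance would require leaves of size $n^4/\epsilon^2$.

### 4.3 Optimality of the sample sizes

A scheduling rule maps the training records, the features $\xi_1,\dots,\xi_n$ and $T$ to a schedule, possibly at random. Let $N^*(n,\epsilon,L)$ be the least $N$ for which some rule is $\epsilon$-optimal with probability at least $3/4$ on every instance with finite means that satisfies Conditions 1 and 2.

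**Theorem 3** *Let $n\ge2$, $L\ge0$ and $0<\epsilon\le1/(18(1+\phi)^2)$.*

*(a) With constants depending only on $\phi$ and $p$,*

$$c\,\frac{n^2}{\epsilon^2}\Big(1+\frac{Ln^2}{\epsilon}\Big)^p\ \le\ N^*(n,\epsilon,L)\ \le\ C\,\frac{n^2}{\epsilon^2}\Big(1+\frac{Ln^2}{\epsilon}\Big)^p.$$

*The upper bound is attained by an honest QRF whose leaves have sides of order $\min\{1,\epsilon/(Ln^2)\}$, followed by SAA with $O(n\epsilon^{-2}\log^3(2n))$ scenarios.*

*(b) Suppose that a rule sees the duration distributions only through $K$ independent scenarios from $P$, and is $\epsilon$-optimal with probability at least $3/4$ for every $P$. Then $K\ge cn/\epsilon^2$.*

*Both lower bounds hold for fully booked days with identical patients and durations in $[1,2]$.*

The proof is in Appendix A.4. The case $L=0$ shows that a single unknown duration distribution requires order $n^2/\epsilon^2$ records. The remaining factor in part (a) is the worst-case price of individualization.

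### 4.4 Dependent durations and idle costs

Our analysis of the scenarios does not use independence between cases. It therefore applies to the model of [1], which has no closing time and has cost

$$g(X,Z)=\sum_{i=1}^n(o_iw_{i+1}+u_is_{i+1}),\qquad X\in\mathbb R_+^n.$$

As in [1], we take rates for which $g$ is convex in $X$. Equal idle rates are an example.

**Proposition 1** *Suppose that $o_i,u_i\in[1,\kappa]$ and that $g$ is convex in $X$. Let $Z$ have any joint distribution on $\mathbb R_+^n$ with finite means, and let $\epsilon,\eta\in(0,1)$. Draw $K\ge C\kappa n\tau_\eta/\epsilon^2$ independent copies of $Z$, where $C$ is an absolute constant. With probability at least $1-\eta$, every minimizer of the sample average of $g$ has expected cost at most $1+\epsilon$ times the optimum.*

The proof is in Appendix A.5.

## 5 Conclusion

Combining a QRF with SAA admits a finite-sample guarantee that needs only finite mean durations. Under Conditions 1 and 2, a suitably grown honest forest attains the minimax number of records in its joint dependence on the list length, the accuracy and the Lipschitz constant.

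The results have limits. The constants are not optimized, so the bounds describe scaling and do not give sample sizes for a particular hospital. The minimax statement is a worst case over the patients' features, and a typical list may be easier. A factor $\log^3 n$ separates our bounds on the number of scenarios. Comparable results for the robust and distributionally robust models of [5] remain to be found.

## A: Proofs

### A.1: Proof of Lemma 1

Call the variables $Y_1,\dots,Y_m$, and let $\bar F=EG$. Since $|\bar F-F|\le\delta\le n^2\delta\,\psi(F)$, it suffices to bound $|G-\bar F|/\psi(F)$.

For $j\ge0$, let

$$J_j=\{z:F(z)\le2^jn^{-2}\},\qquad W_j=\sup_{z\in J_j}|G(z)-\bar F(z)|,\qquad q_j=2^{j+1}n^{-2}.$$

The set $J_j$ is a lower half-line or the whole line. Hence the probabilities $\pi_t=\Pr(Y_t\in J_j)$ have average $\sup_{J_j}\bar F\le q_j$.

Let $\sigma_t$ be independent random signs. Given the $Y_t$, the sums $\sum_t\sigma_t\mathbf 1\{Y_t\le z\}$ with $z\in J_j$ are partial sums of a simple random walk with $\#\{t:Y_t\in J_j\}$ steps. Symmetrization and Lévy's maximal inequality (see [16]) therefore give, for $0\le\theta\le1/2$,

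$$Ee^{\theta mW_j}\le E\exp\Big(2\theta\sup_{z\in J_j}\Big|\sum_t\sigma_t\mathbf 1\{Y_t\le z\}\Big|\Big)\le4\prod_t\big(1+\pi_t(\cosh2\theta-1)\big)\le4e^{4mq_j\theta^2}.$$

Markov's inequality with $\theta=\min\{1/2,\sqrt{v/(4mq_j)}\}$ yields

$$\Pr\big(W_j>4\sqrt{q_jv/m}+4v/m\big)\le4e^{-v}.$$

Apply this with $v=u+j+3$ for every $j$. The failure probabilities sum to less than $e^{-u}/2$.

Now let $F(z)\le1/2$, and take the least $j$ with $z\in J_j$. Then $\psi(F(z))\ge n^{-2}2^{5(j-1)/8}$. Outside the failure events,

$$\frac{|G(z)-\bar F(z)|}{\psi(F(z))}\le C2^{-j/8}\sqrt{\frac{n^2(u+j+3)}m}+C2^{-5j/8}\,\frac{n^2(u+j+3)}m.$$

This is at most $C(\sqrt{n^2u/m}+n^2u/m)$, uniformly in $j$. Points with $F(z)>1/2$ are treated in the same way, using $1-F$ and the indicators $\mathbf 1\{Y_t>z\}$. ∎

### A.2: Proof of Theorem 1

We need three lemmas. Below, "increasing" means nondecreasing in each coordinate. The monotonicity in part (b) of the first lemma is the classical directional convexity of waiting times (see [14]).

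**Lemma 2** *Let $X,X'\in\mathcal X$, and let $X\vee X'$ be their coordinatewise maximum.*

*(a) $\|X-X'\|_1\le2(T-\mu)^++C\big(H(X)+H(X')\big)$.*

*(b) The function $G_{X,X'}(Z)=f(X,Z)-f(X\vee X',Z)$ is increasing in $Z$, and*

$$0\le G_{X,X'}(Z)\le\min\big\{f(X,Z),\ (n-1+\phi)\|X-X'\|_1\big\}.$$

The vector $X\vee X'$ need not be feasible.

*Proof.* By Eq. 1,

$$x_i-z_i=s_{i+1}+w_i-w_{i+1}. \tag{6}$$

Summing gives $\sum_is_{i+1}=w_{n+1}+\sum_i(x_i-z_i)$. Hence

$$\|X-Z\|_1\le T-\sum_iz_i+3\sum_{i=2}^{n+1}w_i.$$

Take expectations, do the same for $X'$, and use the triangle inequality. This proves (a).

For (b), let $D_i=w_i(X,Z)-w_i(X\vee X',Z)$, so that $D_1=0$. Then $D_{i+1}=(\alpha+\beta)^+-\alpha^+$, where

$$\alpha=w_i(X\vee X',Z)+z_i-(x_i\vee x_i'),\qquad \beta=D_i+(x_i'-x_i)^+.$$

For $\beta\ge0$, the expression $(\alpha+\beta)^+-\alpha^+$ lies in $[0,\beta]$ and is nondecreasing in both arguments. By Eq. 2, $\alpha$ is increasing in $Z$. Induction shows that each $D_i$ is increasing in $Z$ and lies in $[0,\sum_{j<i}(x_j'-x_j)^+]$. Sum with the cost weights, and note that $f(X\vee X',Z)\ge0$. ∎

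**Lemma 3** *Suppose that $\Delta\le1$. If $G:\mathbb R_+^n\to[0,nb]$ is measurable and increasing with $E_PG\le b$, then $|E_{\hat P}G-E_PG|\le C\Delta b$.*

*Proof.* Write $d_i=d(\hat F_i,F_i)$ and

$$\varphi_i(u)=u-d_i\big(\psi(u)-n^{-2}\big),\qquad\Phi_i=\varphi_i^+.$$

The function $\varphi_i$ is convex on $[0,1/2]$ and strictly increasing on $[1/2,1]$, with $\varphi_i(0)=0$ and $\varphi_i(1)=1$. Thus $\{\varphi_i\le0\}$ is an interval $[0,a_i]$, with $\varphi_i(a_i)=0$, and $\varphi_i$ increases on $[a_i,1]$.

It follows that $\Phi_i$ is a distribution function on $[0,1]$. Its density is $1+\rho_i$, where $\rho_i=-1$ on $[0,a_i]$ and $\rho_i=-d_i\psi'$ elsewhere. If $a_i>0$, the average of $-d_i\psi'$ over $[0,a_i]$ is $-1$. Jensen's inequality therefore gives $\int|\rho_i|^r\le d_i^r\int|\psi'|^r$ for $r\ge1$.

Since $|\psi'(u)|=\frac58n^{-3/4}(n^{-2}+\min\{u,1-u\})^{-3/8}$, integration gives $\int|\psi'|^2\le4n^{-3/2}$ and $\int|\psi'|^4\le n^{-2}$. Consequently,

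$$S_2:=\sum_i\int\rho_i^2\le\frac{4\Delta^2}{\sqrt n},\qquad S_4:=\sum_i\int\rho_i^4\le\frac{\Delta^4}n. \tag{7}$$

*Step 1: stochastic comparison.* Let $P^+$ be the product law with marginal distribution functions $\Phi_i\circ F_i$. By Eq. 4 and $\hat F_i\ge0$,

$$\hat F_i\ge\Phi_i\circ F_i-d_in^{-2}.$$

The superlevel sets of an increasing function of one variable are half-lines. So, if such a function takes values in $[0,nb]$, its mean under $\hat F_i$ exceeds its mean under $\Phi_i\circ F_i$ by at most $bd_i/n$. Replacing the marginals one at a time gives

$$E_{\hat P}G\le E_{P^+}G+b\Delta. \tag{8}$$

*Step 2: change of measure.* Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Put $z_i=F_i^{-1}(U_i)$ and $\Lambda_j=\prod_{i\le j}(1+\rho_i(U_i))$. Then $E_{P^+}G=E[G\Lambda_n]$.

We use $\int\rho_i=0$ and the inequality

$$(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4.$$

Taking $x=1$ and $y=\rho_i(U_i)$ shows that $E\Lambda_j^4\le A:=e^{8S_2+3S_4}$, which is bounded by Eq. 7.

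Next take $x=\Lambda_{j-1}-1$ and $y=\Lambda_{j-1}\rho_j(U_j)$, and let $m=\max_jE(\Lambda_j-1)^4$. Summing over $j$ and applying Cauchy–Schwarz gives

$$m\le8S_2\sqrt{Am}+3AS_4.$$

Hence $m\le64AS_2^2+6AS_4\le C\Delta^4/n$. Also $EG^{4/3}\le(nb)^{1/3}b$. Hölder's inequality now yields

$$|E_{P^+}G-E_PG|\le\|G\|_{4/3}\,\|\Lambda_n-1\|_4\le n^{1/4}b\cdot C\Delta n^{-1/4}=C\Delta b.$$

With Eq. 8, this proves the upper bound on $E_{\hat P}G$.

For the lower bound, use $\Phi_i^-(u)=1-\Phi_i(1-u)$. By the symmetry of $\psi$, we have $\hat F_i\le\Phi_i^-\circ F_i+d_in^{-2}$, so Step 1 applies in the opposite direction. The density of $\Phi_i^-$ is $1+\rho_i(1-u)$, so Step 2 is unchanged. ∎

For $V\in\mathbb R^n$, write $\|V\|_*=\max_i|v_1+\dots+v_i|$. Let $E_K$ denote the average over $K$ independent draws from a law $Q$.

**Lemma 4** *Let $\mathcal A\subset\mathbb R^n$, $X_0\in\mathcal A$ and $b,M>0$. Suppose that a cost $g$, measurable in $Z$, satisfies, for all $X,X'\in\mathcal A$ and all $Z$,*

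$$\|X-X'\|_1\le b,\qquad E_Q|g(X,Z)-g(X',Z)|\le b,\qquad|g(X,Z)-g(X',Z)|\le M\|X-X'\|_*.$$

*If $K\ge M\tau_\eta$, then with probability at least $1-\eta$,*

$$\sup_{X\in\mathcal A}\big|(E_K-E_Q)[g(X,Z)-g(X_0,Z)]\big|\le Cb\sqrt{M\tau_\eta/K},$$

*where $C$ is absolute.*

*Proof.* For $X\in\mathcal A$, put $V=X-X_0$. For $j\ge0$, the level-$j$ code of $X$ is the pair of sequences

$$\Big(\Big\lfloor2^jb^{-1}\sum_{k\le i}v_k^+\Big\rfloor\Big)_{i\le n},\qquad\Big(\Big\lfloor2^jb^{-1}\sum_{k\le i}v_k^-\Big\rfloor\Big)_{i\le n}.$$

Both are nondecreasing with values in $\{0,\dots,2^j\}$, so there are at most $\binom{n+2^j}{n}^2$ codes. Choose one representative in $\mathcal A$ for each code that occurs. Let $\pi_jX$ be the representative of $X$, and set $\pi_{-1}X=X_0$. For $j\ge0$,

$$\|X-\pi_jX\|_*\le2b2^{-j},\qquad\|\pi_jX-\pi_{j-1}X\|_*\le6b2^{-j}.$$

Thus $g(X,\cdot)-g(X_0,\cdot)$ is the uniformly convergent sum of the links $\gamma=g(\pi_jX,\cdot)-g(\pi_{j-1}X,\cdot)$. Because both endpoints of a link lie in $\mathcal A$,

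$$\|\gamma\|_\infty\le6Mb2^{-j},\qquad E_Q\gamma^2\le\|\gamma\|_\infty E_Q|\gamma|\le6Mb^22^{-j}.$$

There are at most $e^{h_j}$ links at level $j$, where $h_j=4\log\binom{n+2^j}{n}$. Put

$$t_j=h_j+j+2+\log(1/\eta),\qquad a_j=\sqrt{M2^{-j}t_j/K}.$$

By Bernstein's inequality, a given link satisfies $|(E_K-E_Q)\gamma|\le Cb(a_j+a_j^2)$ except with probability $2e^{-t_j}$. Over all links and levels, these probabilities sum to less than $\eta$.

It remains to sum the $a_j$. There are $O(\log(2n))$ levels with $2^j\le n$, and for them $2^{-j}h_j\le4\log(n+1)$. For the other levels, $2^{-j}h_j\le4n2^{-j}\log(e(1+2^j/n))$, and the square roots of these numbers have a bounded sum. Therefore $\sum_ja_j\le C\sqrt{M\tau_\eta/K}$. Since $\sum_ja_j^2\le(\sum_ja_j)^2$ and $K\ge M\tau_\eta$, the lemma follows. ∎

*Proof of Theorem 1.* Assume $R>0$. If $R=0$, the argument applies with any positive number in place of $R$, and we let that number decrease to zero.

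Let $X^*$ minimize $H$, and define

$$\mathcal A=\{X\in\mathcal X:H(X)\le H^*+R\}.$$

On $\mathcal A$ we have $H\le2R$. By Lemma 2(a), the $\ell_1$-diameter of $\mathcal A$ is at most $CR$. Taking the theorem's constant large enough, we may assume that $\Delta\le1$ and $K\ge M\tau_\eta$, where $M=2(n-1+\phi)$.

For $X,X'\in\mathcal A$,

$$f(X,\cdot)-f(X',\cdot)=G_{X,X'}-G_{X',X}.$$

By Lemma 2(b), both functions on the right satisfy the hypotheses of Lemma 3 with $b=CR$. It follows that

$$\big|(E_{\hat P}-E_P)[f(X,Z)-f(X',Z)]\big|\le C\Delta R,\qquad E_{\hat P}|f(X,Z)-f(X',Z)|\le CR. \tag{9}$$

By Eq. 2, each $w_i$ is $2$-Lipschitz in $X$ for $\|\cdot\|_*$, so $f$ is $M$-Lipschitz. Apply Lemma 4 with $Q=\hat P$ and $X_0=X^*$, and combine it with Eq. 9. With probability at least $1-\eta$,

$$\big|\tilde H(X)-\tilde H(X^*)-(H(X)-H^*)\big|\le\varepsilon R\qquad\text{for all }X\in\mathcal A. \tag{10}$$

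Suppose that Eq. 10 holds and that an SAA solution $\tilde X$ lies outside $\mathcal A$. The segment from $X^*$ to $\tilde X$ then contains a point $X$ with $H(X)=H^*+R$. Convexity gives $\tilde H(X)\le\tilde H(X^*)$, so Eq. 10 implies $R\le\varepsilon R$. This contradicts $\varepsilon<1$. Hence $\tilde X\in\mathcal A$, and Eq. 10 gives $H(\tilde X)-H^*\le\varepsilon R$. ∎

### A.3: Proof of Theorem 2

Let $d_{\ell i}$ be the distance in Eq. 4 from the empirical distribution of the leaf $I_\ell(\xi_i)$ to $F_i$. Since $d$ is convex in its first argument,

$$d(\hat F_i,F_i)\le\frac1B\sum_\ell d_{\ell i}.$$

Call an index set *good for $i$* if it has at least $k$ elements, all with features within $\ell_1$-distance $h$ of $\xi_i$. By Condition 1, the conditional distribution functions of its durations are within $Lh\le n^{-2}$ of $F_i$.

*Honest forests.* Let $V_{\ell i}=(d_{\ell i}-n^2Lh)^+$ if $I_\ell(\xi_i)$ is good for $i$, and let $V_{\ell i}=0$ otherwise. Apply Lemma 1 conditionally on the features and $I_\ell(\xi_i)$, and integrate the tail bound. For $r\ge4$, this gives

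$$\|V_{\ell i}\|_r\le C\Big(\sqrt{n^2r/k}+n^2r/k\Big).$$

On $\mathcal E(k,h)$ we have $\Delta\le n^2Lh+V$, where

$$V=\Big(\frac1n\sum_i\Big(\frac1B\sum_\ell V_{\ell i}\Big)^4\Big)^{1/4}.$$

Jensen's inequality gives $\|V\|_r\le\max_{\ell,i}\|V_{\ell i}\|_r$, whatever the dependence between trees and patients. Take $r=4+\log(2/\eta)$. By Markov's inequality, $V\le e\|V\|_r$ except with probability $\eta/2$.

*Adaptive forests.* We may assume $N\ge k\ge n$, since $\mathcal E(k,h)$ is empty when $k>N$. Given the features, boxes cut out at most $(N+1)^{2p}$ index sets. For each $i$, apply Lemma 1 to every such set that is good for $i$, with

$$u=\log\big(2n(N+1)^{2p}/\eta\big)\le C\big(p\log N+\log(2/\eta)\big).$$

All these bounds hold together except with probability $\eta/2$.

In either case, outside an event of probability at most $\eta/2$, the event $\mathcal E(k,h)$ implies

$$\Delta\le n^2Lh+C(\sqrt a+a),\qquad a=\frac{n^2(\Gamma+\log(2/\eta))}{k}.$$

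Condition on the trained forest and apply Theorem 1 with $\eta/2$. If the constant in Eq. 5 is large enough, the resulting $\varepsilon$ is at most $\epsilon$. ∎

### A.4: Proof of Theorem 3

*Upper bound.* Let $C_0$ be the constant in Eq. 5. Set

$$r=\min\Big\{1,\frac{\epsilon}{C_0pLn^2}\Big\},\qquad h=pr,\qquad k=\lceil C_1n^2/\epsilon^2\rceil,$$

where $r=1$ if $L=0$, and $C_1$ is large in terms of $p$ and $\phi$.

Reserve $\lfloor N/2\rfloor$ records to fill the leaves, and grow the trees on the others. While a cell has a side longer than $r$, cut one such side at a point in its middle half. Any splitting criterion may select the side and the point. The forest is honest, and all sides of its leaves lie in $[r/4,r]$. In particular, each leaf has $\ell_1$-diameter at most $h$.

Partition $[0,1]^p$ into cubes of side $1/\lceil8/r\rceil\in[r/9,r/8]$. Every leaf contains the interior of one of them. For the leaves containing $\xi_i$, this cube lies within $\ell_\infty$-distance $r$ of $\xi_i$, which leaves at most $18^p$ possibilities.

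Suppose that $\lfloor N/2\rfloor(r/9)^p\ge2k$. By Condition 2 and Chernoff's bound, a given cube holds fewer than $k$ reserved records with probability at most $e^{-k/4}$. Hence

$$\Pr(\mathcal E(k,h)^c)\le n18^pe^{-k/4}\le1/8.$$

Theorem 2 with $\eta=1/8$ proves the upper bound.

*Lower bounds, Step 1: a family of instances.* Take $T=n$ and $z_i=1+\beta_i$, where the $\beta_i$ are independent Bernoulli variables with mean $1-e^{-\lambda}$. The day is fully booked. Write $H_\lambda$ for the expected cost, and let

$$X^0=(1,\dots,1),\qquad S_i=\sum_{j<i}\beta_j,\qquad A_j=\{\beta_1=\dots=\beta_j=0\}.$$

Under $X^0$, we have $w_i=S_i$.

For any $X\in\mathcal X$, put $v_i=\sum_{j<i}(x_j-1)$, so that $v_1=0$ and $v_{n+1}\le0$. Let $m_i=\max_{j\le i}v_j$ and $\sigma_j=m_{j+1}-m_j\ge0$. Restricting the maximum in Eq. 2 to indices $j$ with $S_j=0$ gives

$$w_i-S_i\ge\max\{v_j:j\le i,\ S_j=0\}-v_i=\sum_{j<i}\sigma_j\mathbf 1_{A_j}-v_i.$$

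For $i\le n$, use $v_i\le m_i=\sum_{j<i}\sigma_j$. For $i=n+1$, use $v_{n+1}\le0$ and $\sigma_n\ge0$. Summing with the cost weights and taking expectations yields

$$H_\lambda(X)-H_\lambda(X^0)\ge\sum_{j=1}^{n-1}\sigma_j\gamma_j(\lambda),\qquad\gamma_j(\lambda)=\phi e^{-j\lambda}-(n-j)(1-e^{-j\lambda}). \tag{11}$$

For $j<n$, let $X^j$ be obtained from $X^0$ by moving the last case's unit allowance to case $j$. Under $X^j$, we have $w_i=S_i$ for $i\le j$ and $w_i=S_i-\mathbf 1_{A_j^c}$ for $j<i\le n$. Also $w_{n+1}=S_{n+1}+\mathbf 1_{A_j}$. Thus

$$H_\lambda(X^j)-H_\lambda(X^0)=\gamma_j(\lambda). \tag{12}$$

*Step 2: two instances with no common good schedule.* Define

$$\lambda_*=\min_{1\le j<n}\frac1j\log\Big(1+\frac\phi{n-j}\Big),$$

and let $j_*$ attain the minimum. Then $\gamma_j(\lambda_*)\ge0$ for all $j$, with equality at $j_*$. Taking $j=\lfloor n/2\rfloor$ shows that

$$0<\lambda_*\le\frac{9\phi}{2n^2}. \tag{13}$$

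Put $\theta=9(1+\phi)^2\epsilon\le1/2$ and $\lambda_\pm=(1\pm\theta)\lambda_*$. Denote the corresponding costs by $H_\pm$. By Eq. 13,

$$H_\pm^*\le H_\pm(X^0)\le\lambda_+\Big(\frac{n(n-1)}2+\phi n\Big)\le4\phi(1+\phi).$$

Each $\gamma_j$ is convex, so $\gamma_j(\lambda_+)+\gamma_j(\lambda_-)\ge0$. By Eq. 11, $X^0$ therefore minimizes $H_++H_-$. Now use $H_-^*\le H_-(X^0)$, $H_+^*\le H_+(X^{j_*})$ and Eq. 12. With $a=n-j_*\ge1$, every $X\in\mathcal X$ satisfies

$$
\begin{aligned}
(H_+(X)-H_+^*)+(H_-(X)-H_-^*)&\ge-\gamma_{j_*}(\lambda_+)=a\Big(1-\Big(\frac a{a+\phi}\Big)^\theta\Big)\\
&\ge\frac{\theta a\phi}{a+\phi}\ge9\epsilon\phi(1+\phi)>\epsilon(H_+^*+H_-^*).
\end{aligned}
$$

The second line uses $1-y^\theta\ge\theta(1-y)$ for $y\in(0,1]$. Hence no schedule is $\epsilon$-optimal for both instances.

If a rule succeeds with probability at least $3/4$ on both, the two laws of its input have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. This reduction to testing is standard; see [4] for its use in the newsvendor problem.

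*Step 3: the information in the data.* Give every patient the same feature vector $\xi_0$. For a training record with features $\xi$, use the parameter

$$\lambda_\pm(\xi)=\lambda_*\pm\big(\theta\lambda_*-L\|\xi-\xi_0\|_1\big)^+.$$

Both models satisfy Condition 1, because $\lambda\mapsto e^{-\lambda}$ is $1$-Lipschitz on $\mathbb R_+$.

A Bernoulli variable with mean $1-e^{-\lambda}$ is a function of a Poisson variable with mean $\lambda$. The divergence between the duration laws with parameters $\lambda$ and $\lambda'$ is therefore at most

$$\lambda\log(\lambda/\lambda')-\lambda+\lambda'\le(\lambda-\lambda')^2/\lambda'.$$

For $\lambda_+(\xi)$ and $\lambda_-(\xi)$, this is at most $8\theta^2\lambda_*$. The two parameters differ only on a set of volume at most $\min\{1,2\theta\lambda_*/L\}^p$, read as $1$ when $L=0$. Step 2 now gives

$$8N\theta^2\lambda_*\min\{1,2\theta\lambda_*/L\}^p\ge\tfrac12.$$

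With Eq. 13, this is the lower bound in (a).

For (b), the $K$ scenarios consist of $nK$ independent durations. Thus $8nK\theta^2\lambda_*\ge1/2$, and Eq. 13 gives $K\ge cn/\epsilon^2$. ∎

### A.5: Proof of Proposition 1

Since all rates are at least one, Eq. 6 gives $\|X-Z\|_1\le2g(X,Z)$. The expected cost is therefore coercive and attains its minimum $g^*$ at some $X^*$. As in the proof of Theorem 1, we may assume $g^*>0$.

Let $\mathcal A=\{X\ge0:Eg(X,Z)\le2g^*\}$. For $X,X'\in\mathcal A$,

$$\|X-X'\|_1\le8g^*,\qquad E|g(X,Z)-g(X',Z)|\le4g^*.$$

For the norm $\|\cdot\|_*$, each $w_i$ and each $x_i$ is $2$-Lipschitz. By Eq. 6, each $s_{i+1}$ is $6$-Lipschitz. Hence Lemma 4 applies with $b=8g^*$, $M=8\kappa n$ and $X_0=X^*$.

For the stated $K$, it gives the analogue of Eq. 10 with right-hand side $\epsilon g^*$, with probability at least $1-\eta$. The convexity argument following Eq. 10 completes the proof. ∎

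## References

1. Begen MA, Levi R, Queyranne M (2012) A sampling-based approach to appointment scheduling. Oper Res 60(3):675–681
2. Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. Manage Sci 66(3):1025–1044
3. Besbes O, Ma W, Mouchtaki O (2023) From contextual data to newsvendor decisions: on the actual performance of data-driven algorithms. arXiv:2302.08424
4. Cheung WC, Simchi-Levi D (2019) Sampling-based approximation schemes for capacitated stochastic inventory control models. Math Oper Res 44(2):668–692
5. Dean A, Meisami A, Lam H, Van Oyen MP, Stromblad C, Kastango N (2022) Quantile regression forests for individualized surgery scheduling. Health Care Manag Sci 25:682–709
6. Denton B, Gupta D (2003) A sequential bounding approach for optimal appointment scheduling. IIE Trans 35(11):1003–1016
7. Guo C, Huang Z, Tang ZG, Zhang X (2019) Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. arXiv:1911.11936
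8. Guo C, Huang Z, Zhang X (2019) Settling the sample complexity of single-parameter revenue maximization. In: Proceedings of the 51st ACM Symposium on Theory of Computing
9. Hong LJ, Huang W, Li X (2026) Contextual decision making: predictive or generative. arXiv:2610.32584
10. Jiang R, Ryu M, Xu G (2019) Data-driven distributionally robust appointment scheduling over Wasserstein balls. arXiv:1907.03219
11. Kallus N, Mao X (2023) Stochastic optimization forests. Manage Sci 69(4):1975–1994
12. Levi R, Roundy RO, Shmoys DB (2007) Provably near-optimal sampling-based policies for stochastic inventory control models. Math Oper Res 32(4):821–839
13. Meinshausen N (2006) Quantile regression forests. J Mach Learn Res 7:983–999
14. Müller A, Stoyan D (2002) Comparison methods for stochastic models and risks. Wiley
15. Salehi Sadghiani N, Motiian S (2021) The contextual appointment scheduling problem. arXiv:2108.05531
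16. van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer
17. Wager S, Athey S (2018) Estimation and inference of heterogeneous treatment effects using random forests. J Am Stat Assoc 113(523):1228–1242
18. Wager S, Walther G (2015) Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388
19. Xie Y, Ma W, Xin L (2024) VC theory for inventory policies. arXiv:2404.11509
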